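\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\acl}{\mathrm{acl}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Excl}{\mathit{Excl}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\Off}{\mathit{Off}}
\newcommand{\twoexp}{$2$-$\mathsf{EXPTIME}$}

\title{Anchored Entailments In Separation Logic With Inductive Definitions:
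A Decidability Dichotomy For All Effective $\omega$-Categorical Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entailments between Separation Logic formulas with progressing, connected and
established inductive rules are studied modulo a theory of locations. The proof
procedure of Echenim and Peltier decides them when the theory contains only
equality. We determine exactly the effective $\omega$-categorical theories for
which a decision procedure exists. Theories have finitely many predicates and
need not be closed under negation. Sequents are assumed to be \emph{anchored}: on
the right-hand side, an existential variable occurring in a theory atom other
than an equation or a disequation must be allocated. We prove two results.
(i)~Validity is decidable iff the theory satisfies a combinatorial condition,
called tameness, which holds in particular if the theory is convex.
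(ii)~For finite equality-free Horn theories with strong amalgamation, such as
partial orders, equivalence relations and uninterpreted predicates, validity is
\twoexp-complete, as it is for the empty theory.
\end{abstract}

\section{Introduction}

In Separation Logic \cite{Rey02}, linked data structures are described by
inductively defined predicates, and verification conditions are entailments
between formulas built from them. Such entailments are decidable when the
inductive rules are \emph{progressing}, \emph{connected} and \emph{established}
\cite{IRS13}, and the problem is then \twoexp-complete \cite{PZ20,EIP20}. Later
work relaxed the conditions on the rules \cite{EIP21a,EIP21b} and added overlaid
structures with set constraints \cite{BPPS26}.

Many specifications also constrain the elements of a structure, for instance by
an order. Echenim and Peltier \cite{EP22a} gave a sequent calculus for
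entailments modulo a theory of locations. With recursive rules on the left-hand
side, their termination theorem covers the empty theory and, through a reduction,
equality. It yields rational proof trees of doubly exponential size. In
\cite{EP22b} they showed that the problem is undecidable when the theory contains
a suitable binary predicate together with its complement, such as the successor
or the order on the natural numbers. The search for conditions on nonempty
theories that ensure termination is left as future work in \cite{EP22a}.

In the present paper, we find the exact condition for the effective
$\omega$-categorical theories. These include all theories definable in finitely
bounded homogeneous structures. We make no assumption of closure under negation,
homogeneity or absence of algebraicity, and we place no new restriction on the
rules. We do require the sequents to be anchored (Definition~\ref{def:seq}). This
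is automatic if the right-hand side is quantifier-free or if the theory contains
only equality. More specifically, we establish the following results.
\begin{enumerate}
\item We introduce \emph{tame} theories. Informally, a theory is tame if two
finite sets of locations with a small intersection can always be moved, without
making any new atom true, so that they interact in boundedly many ways. Every
$\omega$-categorical theory is either tame, with an explicit bound, or contains a
configuration that we call a matcher (Theorem~\ref{th:structure}).
\item For an effective $\omega$-categorical theory, the validity of anchored
sequents is decidable iff the theory is tame (Theorem~\ref{th:main}). The
undecidability part needs no effectivity. For example, it is decidable whether
an anchored sequent holds in all partial orders, but not whether it holds in all
total orders. A predicate ``$x$ and $y$ carry the same datum'' gives a decidable
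problem, whereas its complement alone gives an undecidable one.
\item For finite equality-free Horn theories with strong amalgamation, the
validity of anchored sequents is \twoexp-complete (Theorem~\ref{th:horn}). The
theory of equality is the case with no predicate and no axiom.
\end{enumerate}
Our procedures are a bounded search and a saturation algorithm. We do not claim
that the calculus of \cite{EP22a} itself produces rational proofs for these
theories.

Several ingredients come from earlier work. The outlines of
Section~\ref{sec:split} are ground versions of the partially unfolded atoms of
\cite{EP22a}, and similar objects appear in \cite{PZ20,EIP21a}. Letting the
right-hand side detect errors in an encoded solution of Post's problem is the
method of \cite{NSV04,EP22b}. The rigid families and certificates of
Section~\ref{sec:match} are inspired by model-complete cores \cite{Bod07}.
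Convexity has been used for concrete domains in description logics \cite{BR22},
and the projection argument in Proposition~\ref{prop:convex} is familiar from
constraint satisfaction \cite{BD13}. For register automata over equality, it is
known that forbidding negated tests makes inclusion decidable (see \cite{FMU23}).

\section{Preliminaries}

\subsection{Syntax and Semantics}

A \emph{theory} $\T$ is a relational structure on the countably infinite set
$\Loc$ of \emph{locations}. It has finitely many predicates, called
\emph{proper}, with arities between $1$ and a fixed $r\geq 1$. A \emph{theory
atom} is a proper atom $R(\vec x)$, an equation $x\approx y$ or a disequation
$x\not\approx y$. A \emph{symbolic heap} is a formula
$\exists\vec x.\,\alpha_1*\dots*\alpha_n$, where each $\alpha_i$ is a theory atom,
a \emph{points-to atom} $x\mapsto(y_1,\dots,y_\kappa)$ or a \emph{predicate atom}
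$p(\vec y)$. The number $\kappa$ is part of the input. We identify a tuple with
the set of its components when convenient.

The predicates $p$ are defined by a finite set $\R$ of rules
\[p(x_1,\dots,x_n)\Leftarrow\exists\vec u.\ x_1\mapsto(y_1,\dots,y_\kappa)*\phi,\]
with no free variable other than $x_1,\dots,x_n$. Here $\phi$ is a separating
conjunction of theory atoms and of predicate atoms whose first argument is one of
the $y_i$. Such rules are \emph{progressing} and \emph{connected}. An
\emph{unfolding} of a formula is obtained by repeatedly replacing predicate atoms
by bodies of rules. A variable is \emph{allocated} in a predicate-free formula if
a possibly empty chain of equations in the formula links it to the left-hand side
of a points-to atom. We always assume that $\R$ is \emph{established}: in every
predicate-free unfolding of a predicate atom, all existential variables are
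allocated.

A \emph{store} $\st$ maps variables to locations. A \emph{heap} $\hp$ is a finite
partial map from $\Loc$ to $\Loc^\kappa$, and the elements of its domain are its
\emph{cells}. The semantics is that of \cite{EP22a}. A points-to atom describes a
heap with one cell. A theory atom holds if the heap is empty and the atom is true
in $\T$. The connective $*$ splits the heap into parts with disjoint domains. A
formula holds iff one of its predicate-free unfoldings does.

\subsection{Sequents}

\begin{definition}\label{def:seq}
A \emph{sequent} has the form $\phi\vdash_\R\psi_1,\dots,\psi_n$, where $\phi$
and the $\psi_i$ are symbolic heaps. A \emph{countermodel} is a pair $(\st,\hp)$,
with $\st$ injective on the free variables, that satisfies $\phi$ and no
$\psi_i$. The sequent is \emph{valid} if it has no countermodel. It is
\emph{anchored} if, in every predicate-free unfolding of every $\psi_i$, each
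existential variable occurring in a proper atom is allocated.
\end{definition}

By establishment, anchoring concerns only the variables quantified in the
$\psi_i$ themselves. Formulas with disjunctions reduce to symbolic heaps by
distributivity. We assume that points-to atoms occur only in rules, since the
others can be replaced using a rule $p(x,\vec y)\Leftarrow x\mapsto\vec y$.

We write $P$ for the number of inductive predicates. We write $N\geq1$ for a
bound on their arities and on the numbers of atoms and of variables in each rule
and each formula. All free variables of the sequent are counted as variables of
each of its formulas.

\begin{example}
Consider the rules
\[\begin{array}{ll}
\mathtt{sls}(x,y)\Leftarrow x\mapsto(y)*x<y, &
\mathtt{sls}(x,y)\Leftarrow\exists z.\,x\mapsto(z)*x<z*\mathtt{sls}(z,y),\\
\mathtt{bls}(x,y)\Leftarrow x\mapsto(y)*x<y, &
\mathtt{bls}(x,y)\Leftarrow\exists z.\,x\mapsto(z)*x<y*\mathtt{bls}(z,y).
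\end{array}\]
The sequent $\mathtt{sls}(x,y)*\mathtt{sls}(y,z)\vdash_\R\mathtt{bls}(x,z)$ is
anchored. It is valid whenever $<$ is a strict partial order.
\end{example}

\subsection{$\omega$-Categorical Theories}

The \emph{age} of $\T$ is the class of finite structures that embed into $\T$.
The theory is \emph{$\omega$-categorical} if its automorphism group has finitely
many orbits on $\Loc^n$, for every $n$. For a finite set $S$, $\acl(S)$ is the set
of locations having a finite orbit under the automorphisms that fix $S$
pointwise. The set $S$ is \emph{closed} if $\acl(S)=S$. We use three classical
facts about $\omega$-categorical theories (see \cite{Hod93} for background).
\begin{description}
\item[(F1)] If $S$ is finite, then $\acl(S)$ is finite and closed.
\item[(F2)] If $K$ is finite and closed and $W,F$ are finite, then some
automorphism fixes $K$ pointwise and maps $W\setminus K$ outside $F$
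\cite{Neu76}.
\item[(F3)] There is an $\omega$-categorical theory $\T^*$ with the same age as
$\T$ that is \emph{model-complete}, so that each of its orbits is defined by an
existential formula \cite{Sar73}.
\end{description}

\begin{definition}
A pair $(\vec c,\vec d)$ of $n$-tuples is \emph{repeatable} if there are
arbitrarily long sequences $\vec c_1,\dots,\vec c_t$ such that
$(\vec c_i,\vec c_j)$ is in the orbit of $(\vec c,\vec d)$ for all $i<j$. A
\emph{modulus} of $\T$ is a nondecreasing function $\beta$ such that every
sequence of $\beta(n)$ $n$-tuples has two terms forming a repeatable pair. An
$\omega$-categorical theory is \emph{effective} if its age is decidable and it has
a computable modulus.
\end{definition}

Repeatability is symmetric, as finite sequences can be reversed.

\begin{lemma}\label{lem:modulus}
Every $\omega$-categorical theory has a modulus. If $\beta$ is a modulus of $\T$,
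then there are fewer than $\beta(n)$ orbits on $\Loc^n$, we have
$|\acl(S)|<\beta(|S|+1)$, and $\beta$ is a modulus of $\T^*$.
\end{lemma}
\begin{proof}
There are finitely many orbits of pairs of $n$-tuples, so a modulus exists by
Ramsey's theorem. The two members of a repeatable pair lie in the same orbit
(take $t=3$). If $(\vec sa,\vec sa')$ is repeatable and $a\neq a'$, then $a$ has
an infinite orbit over $\vec s$. This gives the two bounds.

Now take $\beta(n)$ $n$-tuples in $\T^*$. Embed them into $\T$, together with
witnesses for the existential formulas defining the orbits of all their pairs.
Some pair has a repeatable image. Its formula therefore holds for all increasing
pairs of arbitrarily long sequences in $\T$. The same is true in $\T^*$, which
has the same age.
\end{proof}

\begin{example}\label{ex:effective}
Let $\mathcal H$ be a homogeneous structure with a finite relational signature,
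whose age is given by finitely many forbidden substructures. Every theory whose
predicates are first-order definable in $\mathcal H$ is effective. Its age is
decidable because the definitions can be taken quantifier-free. To compute a
modulus, let $b\geq3$ exceed the arities of $\mathcal H$ and the sizes of the
forbidden structures. By Ramsey's theorem, every sequence of $n$-tuples of some
computable length contains $b$ terms such that the quantifier-free
$\mathcal H$-type of any subsequence of them depends only on its length.
Prescribing the same types on a longer sequence creates no forbidden
substructure. Hence the first two of these terms form a repeatable pair.
\end{example}

\section{Tame Theories}

An injective partial map $f$ on $\Loc$ \emph{creates no atom} if $R(f(\vec c))$
implies $R(\vec c)$ for every proper predicate $R$. It is an \emph{embedding} if
the converse also holds.

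\begin{definition}\label{def:tame}
Let $A,B\subseteq\Loc$ be finite. The \emph{row} of $\vec a\in A^r$ is the set of
pairs $(\alpha,\vec b)$ such that $\alpha$ is a proper atom over $2r$ fixed
variables, $\vec b\in B^r$ and $\alpha(\vec a,\vec b)$ is true. The \emph{column}
of $\vec b\in B^r$ is defined symmetrically. The \emph{rank} of $(A,B)$ is the
larger of the numbers of distinct rows and of distinct columns.

A \emph{thinning} of $(A,B)$ is an injective map $f:A\cup B\to\Loc$ that creates
no atom and whose restrictions to $A$ and to $B$ are embeddings. The theory is
\emph{tame} if there is a function $\rho$ such that every pair $(A,B)$ with
$|A\cap B|\leq k$ has a thinning $f$ for which $(f(A),f(B))$ has rank at most
$\rho(k)$.
\end{definition}

Tameness depends only on the age. A theory whose proper predicates are all unary
is tame, with $f$ the identity. For a richer class, call $\T$ \emph{convex} if
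every satisfiable conjunction of proper atoms over a finite set of variables has
a solution satisfying only the proper atoms and equations that the conjunction
entails.

\begin{proposition}\label{prop:convex}
Every convex $\omega$-categorical theory is tame, with $\rho(k)=2^{o}$, where $o$
is the number of orbits on $\Loc^{k+r}$.
\end{proposition}
\begin{proof}
Read the elements of $A\cup B$ as variables. Let $\chi_A$ and $\chi_B$ be the
conjunctions of the proper atoms true in $A$ and in $B$. The identity is a
solution of $\chi_A\wedge\chi_B$, so the solution $f$ given by convexity is a
thinning. An atom $\alpha(f(\vec a),f(\vec b))$ is true iff $\chi_A\wedge\chi_B$
entails $\alpha(\vec a,\vec b)$. Let $\vec s$ enumerate $A\cap B$. Whether this
entailment holds depends only on the projection of the solutions of $\chi_A$ to
$\vec s\vec a$ and on that of the solutions of $\chi_B$ to $\vec s\vec b$. Both
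projections are unions of orbits.
\end{proof}

\begin{example}\label{ex:tame}
The homogeneous universal partial order is convex, by transitive closure. So is
an equivalence relation $\sim$ with infinitely many classes, all infinite.

On the other hand, $(\mathbb Q,<)$ is not tame: every thinning is an embedding,
and two interleaved sets of size $n$ have rank at least $n$. The theory whose
only proper predicate is $\not\sim$ is not tame either. Take disjoint sets
$A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$ with $a_i\sim b_j$ iff $i=j$. A
thinning preserves $a_i\sim b_i$, and $a_i\not\sim a_j$ for $i\neq j$, so the
rank remains at least $n$. These four theories are effective by
Example~\ref{ex:effective}.
\end{example}

\section{Matchers}\label{sec:match}

The left-hand side of a sequent can make atoms true between locations introduced
together. The right-hand side can force atoms to be false in a countermodel, even
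between distant locations. A matcher uses these two kinds of conditions to define
a function from one sequence of tuples to another.

\begin{definition}
Let $\vec k,\vec u,\vec u',\vec v,\vec w$ be disjoint tuples of variables. A
formula is \emph{admissible} if it is built with $\wedge$ and $\vee$ from negated
proper atoms, and from proper atoms whose variables come from $\vec k$ and at
most one other tuple. A \emph{matcher} is a pair of admissible formulas
$\Link(\vec u,\vec v)$ and $\Excl(\vec u,\vec u',\vec v,\vec w)$, in which
$\vec k$ is left implicit, such that:
\begin{description}
\item[(M1)] The formula $\Link(\vec u,\vec v)\wedge\Link(\vec u',\vec v)\wedge
\Excl(\vec u,\vec u',\vec v,\vec w)$ has no injective solution.
\item[(M2)] For every $n$ there are tuples of locations
$\vec k$, $\vec u_1,\dots,\vec u_n$, $\vec v_1,\dots,\vec v_n$,
$\vec w_1,\dots,\vec w_t$, with all components distinct, such that
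$\Link(\vec u_i,\vec v_i)$ holds for all $i$, and for all $i<i'$ and all $j$ some
$\vec w_s$ satisfies $\Excl(\vec u_i,\vec u_{i'},\vec v_j,\vec w_s)$.
\end{description}
\end{definition}

The existence of a matcher also depends only on the age.

\begin{lemma}\label{lem:nottame}
A theory with a matcher is not tame.
\end{lemma}
\begin{proof}
With the tuples of (M2), let $A$ consist of $\vec k$ and the $\vec u_i$, and let
$B$ consist of $\vec k$, the $\vec v_j$ and the $\vec w_s$. A thinning of $(A,B)$
preserves the true instances of $\Link$ and $\Excl$. By (M1), in its image
$\Link(\vec u_i,\vec v_j)$ holds iff $i=j$. For fixed $j$, this truth value is
determined by the rows of the $r$-tuples taken from $\vec k\vec u_i$. Tameness
would therefore give $n\leq\rho(|\vec k|)^{(|\vec k|+|\vec u|)^r}$ for all $n$.
\end{proof}

We now prove the converse. In Lemmas~\ref{lem:kernel} to~\ref{lem:rigid}, $\T$ is
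$\omega$-categorical and model-complete, $\beta$ is a modulus, and $K$ is a finite
closed set with a fixed enumeration.

\begin{lemma}\label{lem:kernel}
If two admissible formulas satisfy (M1) and (M2) with $\vec k$ interpreted as $K$
in both conditions, then $\T$ has a matcher.
\end{lemma}
\begin{proof}
Let $K^+$ consist of $K$ and of witnesses for an existential formula defining its
orbit. Extend $\vec k$ to name $K^+$, and add to $\Link$ all proper literals true
in $K^+$. In any injective solution of the new formula, an automorphism maps the
old part of $\vec k$ to $K$. This gives (M1). For (M2), move the other tuples away
from $K^+$ by (F2).
\end{proof}

A \emph{family} is a finite sequence of tuples of locations outside $K$, called
\emph{blocks}, in which no location occurs twice. For two families with the same
block lengths, we write $F'\preceq F$ if the componentwise map from $F$ to $F'$,
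extended by the identity on $K$, creates no atom and is an embedding on
$K\cup\vec x$ for each block $\vec x$. This relation is transitive. It is
preserved when corresponding components are deleted or corresponding blocks are
split. For fixed $F$, the property $F'\preceq F$ of families $F'$ is expressed by
an admissible formula.

The family $F$ is \emph{rigid} if, for every $F'\preceq F$, the above map is an
embedding on its whole domain. Every such $F'$ is then rigid too. For any $F$
there is a rigid $F'\preceq F$: take one with the fewest true atoms.

\begin{lemma}[Cloning]\label{lem:clone}
Assume that $\T$ has no matcher. For every family $F=(\vec x_1,\dots,\vec x_n)$
and every $c\geq1$, there is a family of \emph{clones} $\vec x_i^s$, with
$i\leq n$ and $s\leq c$, such that
$(\vec x_1^{s_1},\dots,\vec x_n^{s_n})\preceq F$ for all $s_1,\dots,s_n$.
\end{lemma}
\begin{proof}
Consider first a family $(\vec x,\vec y)$. Let $\Link$ express
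$(\vec u,\vec v)\preceq(\vec x,\vec y)$ and let $\Excl$ be the empty conjunction.
By (F2), (M2) holds over $K$. By Lemma~\ref{lem:kernel}, (M1) must fail over $K$.
Thus there is a family $(\vec x',\vec x'',\vec y')$ with
$(\vec x',\vec y')\preceq(\vec x,\vec y)$ and
$(\vec x'',\vec y')\preceq(\vec x,\vec y)$.

Now start from $F$ and add clones one at a time. At each step, apply the above
with $\vec x$ a current clone and $\vec y$ the concatenation of all the other
current blocks, and then split $\vec y'$ back into blocks. Every new selection of
one clone per block is below an old selection for $\preceq$, hence below $F$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Assume that $\T$ has no matcher. If $(\vec x,\vec y)$ is a rigid family, then the
rank of $(K\cup\vec x,K\cup\vec y)$ is less than $\beta(|K|+r)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to bound the number of rows. We assume that there are at
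least $\beta(|K|+r)$ rows, and construct a matcher.

\smallskip\noindent\textbf{Step 1: an atom.}
Take $\beta(|K|+|\vec x|+1)$ clones of both blocks. By Lemma~\ref{lem:modulus},
some clone of $\vec y$ avoids $\acl(K\cup\vec x^1)$. By rigidity, these two clones
form an isomorphic copy of $(\vec x,\vec y)$ over $K$. So we may assume that
$\vec y\cap\acl(K\cup\vec x)=\emptyset$.

By the definition of $\beta$, there are $\vec a,\vec a'\in(K\cup\vec x)^r$ with
different rows such that $(K\vec a,K\vec a')$ is repeatable. Exchanging them if
needed, we find $\alpha$ and $\vec b\in(K\cup\vec y)^r$ such that
$\alpha(\vec a,\vec b)$ is true and $\alpha(\vec a',\vec b)$ is false. We write
$\alpha[\vec x',\vec y']$ for the atom obtained from $\alpha(\vec a,\vec b)$ by
replacing the components of $\vec x$ and $\vec y$ by those of $\vec x'$ and
$\vec y'$.

\smallskip\noindent\textbf{Step 2: large rigid families with short blocks.}
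Fix $n$. By repeatability there are tuples $\vec a_1,\dots,\vec a_n$ and
automorphisms $g_{ij}$, for $i<j$, that fix $K$ pointwise and map
$(\vec a,\vec a')$ to $(\vec a_i,\vec a_j)$. Let $X=\bigcup g_{ij}(\vec x)$.
Applying (F2) over $\acl(K\cup g_{ij}(\vec x))$, we may assume that
$g_{ij}(\vec y)$ avoids $X$. Then $X$ and $Y=\bigcup g_{ij}(\vec y)$ form a family
with two blocks. For $i<j<l$, the atom $\alpha[g_{jl}(\vec x),g_{ij}(\vec y)]$ is
$\alpha(g_{ij}(\vec a'),g_{ij}(\vec b))$, so it is false.

Apply Lemma~\ref{lem:clone} to $(X,Y)$, with clones indexed by the pairs $i<j$.
Let $\vec x_{ij}$ and $\vec y_{ij}$ be the copies of $g_{ij}(\vec x)$ and
$g_{ij}(\vec y)$ in the clones of index $(i,j)$. These tuples are pairwise
disjoint, so they form a family, and
\[(\vec x_{ij},\vec y_{ij})\preceq(\vec x,\vec y)\quad(i<j),\qquad
\neg\alpha[\vec x_{jl},\vec y_{ij}]\quad(i<j<l).\]
Replace this family by a rigid family $F_n$ below it. Both properties persist.
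Since $(\vec x,\vec y)$ is rigid, the first one implies
$\alpha[\vec x_{ij},\vec y_{ij}]$.

The \emph{trace} of an $\vec x$-block $\vec x'$ is the set of $\vec y$-blocks
$\vec y'$ satisfying $\alpha[\vec x',\vec y']$. The blocks $\vec x_{ij}$ and
$\vec x_{jl}$ always have different traces. By Ramsey's theorem, the number of
distinct traces in $F_n$ tends to infinity with $n$.

\smallskip\noindent\textbf{Step 3: certificates.}
Let $(\vec x',\vec y')$ be a family with the block lengths of $(\vec x,\vec y)$. A
\emph{certificate} for it is a block $\vec w$, disjoint from
$\acl(K\cup\vec x'\cup\vec y')$, such that every family
$(\vec x'',\vec y'',\vec w'')\preceq(\vec x',\vec y',\vec w)$ satisfies
$\alpha[\vec x'',\vec y'']$.

Take $\beta(|K|+|\vec x|+|\vec y|+1)$ clones of each block of $F_n$, and replace
$F_n$ by the isomorphic family of first clones. We claim that if an
$\vec x$-block $\vec x'$ and a $\vec y$-block $\vec y'$ of the new $F_n$ satisfy
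$\alpha[\vec x',\vec y']$, then they have a certificate. Indeed, each other block
has a clone that avoids $\acl(K\cup\vec x'\cup\vec y')$. Together with $\vec x'$
and $\vec y'$, these clones form a rigid family. Their concatenation is therefore
a certificate.

There are finitely many orbits of pairs $(\vec x',\vec y')$ over $K$. In each
orbit whose members have certificates, fix one pair and one certificate. Let
$\Cert(\vec x',\vec y',\vec w)$ be the admissible formula stating that
$(\vec x',\vec y',\vec w)$ is below one of these triples, where $\vec w$ is padded
to a common length with ignored variables. This formula does not depend on $n$,
and it has two properties.
\begin{enumerate}
\item[(a)] On families, $\Cert(\vec x',\vec y',\vec w)$ implies
$\alpha[\vec x',\vec y']$.
\item[(b)] If an $\vec x$-block $\vec x'$ and a $\vec y$-block $\vec y'$ of $F_n$
satisfy $\alpha[\vec x',\vec y']$, then $\Cert(\vec x',\vec y',\vec w)$ holds for
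a block $\vec w$ avoiding any given finite set.
\end{enumerate}
For (b), transport the fixed certificate by an automorphism, and then apply (F2)
over $\acl(K\cup\vec x'\cup\vec y')$.

\smallskip\noindent\textbf{Step 4: the matcher.}
Write $\vec u=(\vec u^1,\vec u^2)$ and $\vec v=(\vec v^1,\vec v^2)$, and define
\begin{align*}
\Link(\vec u,\vec v)&=\Cert(\vec u^1,\vec v^1,\vec v^2)\wedge
  \neg\alpha[\vec u^2,\vec v^1],\\
\Off(\vec u,\vec v,\vec w)&=\neg\alpha[\vec u^1,\vec v^1]\vee
  \Cert(\vec u^2,\vec v^1,\vec w),\\
\Excl(\vec u,\vec u',\vec v,\vec w)&=\Off(\vec u,\vec v,\vec w)\vee
  \Off(\vec u',\vec v,\vec w).
\end{align*}
These formulas are admissible. By (a), $\Link(\vec u,\vec v)$ and
$\Off(\vec u,\vec v,\vec w)$ exclude each other on families. This gives (M1) over
$K$.

For (M2), take in some $F_n$ a long sequence of $\vec x$-blocks
$\vec p_1,\vec p_2,\dots$ with distinct traces. For $i<j$, choose a $\vec y$-block
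$\vec q_{ij}$ lying in exactly one of the traces of $\vec p_i$ and $\vec p_j$. By
Ramsey's theorem for triples, we can pass to a subsequence of any prescribed
length on which the truth of $\alpha[\vec p_l,\vec q_{ij}]$ depends only on how
$l$ compares with $i$ and with $j$. Reversing the sequence if needed, we may
assume that this atom is true for $l=i$ and false for $l=j$. With
$\vec q_j=\vec q_{2j-1,2j}$ we obtain
\begin{equation}\label{eq:diag}
\alpha[\vec p_{2i-1},\vec q_j]\wedge\neg\alpha[\vec p_{2i},\vec q_j]
\iff i=j,
\end{equation}
because for $i\neq j$ the two atoms have the same truth value.

Let $\vec u_i=(\vec p_{2i-1},\vec p_{2i})$ and $\vec v_j=(\vec q_j,\vec c_j)$,
where $\Cert(\vec p_{2j-1},\vec q_j,\vec c_j)$ holds. For $i\neq j$, choose
$\vec w_{ij}$ satisfying $\Cert(\vec p_{2i},\vec q_j,\vec w_{ij})$ if
$\alpha[\vec p_{2i},\vec q_j]$ is true, and arbitrarily otherwise. The $\vec q_j$
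are distinct blocks by \eqref{eq:diag}. By (b), the $\vec c_j$ and $\vec w_{ij}$
can be chosen so that all components are distinct. Then
$\Link(\vec u_i,\vec v_i)$ holds, and \eqref{eq:diag} gives
$\Off(\vec u_i,\vec v_j,\vec w_{ij})$ for $i\neq j$. If $i<i'$, one of $i,i'$
differs from $j$, so (M2) holds over $K$. Lemma~\ref{lem:kernel} now yields a
matcher, a contradiction.
\end{proof}

\begin{theorem}\label{th:structure}
An $\omega$-categorical theory with modulus $\beta$ is tame iff it has no matcher.
In this case one can take $\rho(k)=\beta(\beta(k+1)+r)$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:nottame}. Assume that there is no matcher. By (F3)
and Lemma~\ref{lem:modulus}, we may assume that the theory is model-complete.
Given $(A,B)$ with $|A\cap B|\leq k$, let $K=\acl(A\cap B)$, so that
$|K|<\beta(k+1)$. Take a rigid family
$(\vec x,\vec y)\preceq(A\setminus K,B\setminus K)$. The corresponding map,
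restricted to $A\cup B$, is a thinning. Rank does not increase on subsets, so
Lemma~\ref{lem:rigid} gives the bound.
\end{proof}

\section{Undecidability}

\begin{theorem}\label{th:undec}
If $\T$ has a matcher, then validity is $\Pi^0_1$-hard. This holds already for
quantifier-free sequents in which $N$ is bounded by a constant depending on $\T$.
\end{theorem}
\begin{proof}
By padding, we assume that $\vec u$, $\vec v$ and $\vec w$ have the same length
$m$. A \emph{data word} consists of a value for $\vec k$ and a sequence of
positions, each carrying a letter from a finite set of integers and an $m$-tuple
of locations. All these locations must be distinct.

\smallskip\noindent\textbf{Step 1: checkers.}
A \emph{checker} is a nondeterministic finite automaton that first selects
$d\leq3$ positions, with tuples $\vec e=(\vec e_1,\dots,\vec e_d)$, and then reads
the word. A transition $(q,a,J,\chi,q')$ applies at a position with letter $a$ and
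tuple $\vec z$ if $J$ is the set of indices selecting this position and $\chi$ is
true. Here $\chi$ is a conjunction of proper atoms over $\vec k,\vec e,\vec z$. We
translate a checker into the following rules, with $\kappa=m+2$:
\begin{align*}
\mathtt t_0(x)&\Leftarrow x\mapsto(x,\dots,x),\\
\mathtt t_{a+1}(x)&\Leftarrow\exists y.\ x\mapsto(y,\dots,y)*\mathtt t_a(y),\\
\mathtt c(x,\vec k)&\Leftarrow\exists y\,\vec e.\ x\mapsto(y,\dots,y)*
  \mathtt c_{q,\{1,\dots,d\}}(y,\vec k,\vec e)\qquad(q\text{ initial}),\\
\mathtt c_{q,I}(x,\vec k,\vec e)&\Leftarrow\exists y\,l\,\vec z.\
  x\mapsto(y,l,\vec z)*\mathtt t_a(l)*\mathtt t_0(\vec z)*\eta_J*\chi*
  \mathtt c_{q',I\setminus J}(y,\vec k,\vec e),\\
\mathtt c_{q,\emptyset}(x,\vec k,\vec e)&\Leftarrow x\mapsto(x,\dots,x)
  \qquad(q\text{ final}).
\end{align*}
The fourth rule is present for every transition $(q,a,J,\chi,q')$ and every
$I$ with $J\subseteq I\subseteq\{1,\dots,d\}$. In it, $\mathtt t_0(\vec z)$ is the
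separating conjunction of the atoms $\mathtt t_0(z_i)$, and $\eta_J$ equates
$\vec e_j$ with $\vec z$ componentwise for all $j\in J$.

The rules are progressing and connected. They are established because an
unfolding can end only after each $\vec e_j$ has been equated with an allocated
tuple. The models of $\mathtt c(x,\vec k)*\mathtt t_0(\vec k)$ are exactly the
list encodings of the accepted data words. The encoding does not depend on the
checker, and an encoding determines its word. Hence the inclusion of the language
of one checker in a finite union of such languages is expressed by a
quantifier-free sequent, in which $N$ depends only on $m$ and $|\vec k|$.

\smallskip\noindent\textbf{Step 2: the reduction.}
Consider an instance $(\mu_1,\nu_1),\dots,(\mu_e,\nu_e)$ of Post's correspondence
problem \cite{Post46}, with nonempty words. A letter specifies a \emph{sort}
(left, right or auxiliary), a symbol of the instance, and a \emph{shape}, which is
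a set of proper atoms over $\vec k,\vec z$. The checker for the left-hand side
reads one or more segments, followed by any number of auxiliary positions. A
segment consists of left positions spelling some $\mu_i$, followed by right
positions spelling $\nu_i$. At each position this checker asserts the atoms of the
shape.

Say that a left position and a right position are \emph{linked} if their tuples
satisfy $\Link$. The right-hand side detects violations of the following
conditions.
\begin{description}
\item[(C0)] At each position, every true proper atom over $\vec k,\vec z$ belongs
to the shape.
\item[(C1)] For all left positions $i<i'$ and every right position $j$, there is
an auxiliary position $s$ such that the tuples at $i,i',j,s$ satisfy $\Excl$.
\item[(C2)] Every right position is linked to a left position with the same
symbol.
\item[(C3)] The first left and first right positions are linked, and so are the
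last ones.
\item[(C4)] Any two consecutive right positions are linked, respectively, to two
consecutive left positions.
\end{description}
A violation of (C0) is detected by asserting an atom outside the shape. For the
other conditions we need checkers that are correct on words with exact shapes.
On such words, the letters determine the unnegated atoms of $\Link$ and $\Excl$.
Given the letters, the negation of either formula is thus a disjunction of
conjunctions of proper atoms, which a checker can assert.

Each of (C1) to (C4) has the following form. Select at most three positions,
subject to a regular condition. Flag the other positions whose tuple satisfies
$\Link$ or $\Excl$ together with the selected tuples; for (C4), use two kinds of
flags. The flagged word must then have a regular property that is preserved by
adding flags. To detect a violation, the checker guesses the selected positions,
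their letters and the flags. It verifies that the regular property fails, and
wherever it has omitted a flag it asserts that the corresponding formula is
false. The guessed flags therefore include the true ones, and the checker accepts
iff the condition is violated.

\smallskip\noindent\textbf{Step 3: correctness.}
In a countermodel, the shapes are exact and (C1) to (C4) hold. By (C1) and (M1),
every right position is linked to at most one left position. By (C3) and (C4), the
$j$-th right position is then linked to the $j$-th left position, and the two sorts
have equally many positions. By (C2), they spell the same word, so the instance
has a solution.

Conversely, a solution spelling a word of length $n$ gives a countermodel. Use the
tuples of (M2), with one auxiliary position for each $\vec w_s$, and the exact
shapes. Thus the sequent is valid iff the instance has no solution.
\end{proof}

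\section{Heap Splitting}\label{sec:split}

We fix an anchored sequent $\phi\vdash_\R\psi_1,\dots,\psi_n$. A \emph{derivation}
of a formula in $(\st,\hp)$ is a predicate-free unfolding together with values of
its variables that satisfy it. We view it as a tree. The root is labeled by the
instance of the formula. The other nodes are the cells $\ell$ of $\hp$, each
labeled by a rule instance with points-to atom $\ell\mapsto\hp(\ell)$. Each
predicate atom in the body of a label is a \emph{call}, and corresponds to an edge
to a child whose head is this atom. A node \emph{uses} the values of the variables
of its label. An edge \emph{carries} the arguments of its call.

\begin{lemma}\label{lem:local}
If a node uses $\ell$, then some walk along edges carrying $\ell$ leads from this
node either to the cell $\ell$ or to the root. In the latter case the root uses
$\ell$.
\end{lemma}
\begin{proof}
The nodes at which a variable of the unfolding occurs are connected by calls
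having this variable as an argument. If the variable with value $\ell$ occurs at
the root, we are done. Otherwise it is allocated, by establishment, and we
concatenate the walks for the variables in its chain of equations.
\end{proof}

Let $\Delta$ be a derivation of $\phi$ in $(\st,\hp)$, and let $U$ be the set of
locations that it uses. For a cell $v$, let $D_v$ be the set of cells in the
subtree of $\Delta$ at $v$. Let $\vec s_v$ list the arguments of the call to $v$,
followed by the values of the variables of the root, and let $S_v$ be the set of
its components. Put $A_v=D_v\cup S_v$ and $B_v=(U\setminus D_v)\cup S_v$. Then
$\vec s_v$ has length at most $2N$, and $A_v\cap B_v=S_v$. By
Lemma~\ref{lem:local}, the nodes of $\Delta$ in $D_v$ use only locations in $A_v$,
and the other nodes use only locations in $B_v$.

A derivation of some $\psi_i$ may traverse the heap along a different tree. A
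\emph{fragment} on a set $D$ of cells is a forest on $D$, labeled as a derivation
is, except that some calls are \emph{open} and have no child. Its \emph{outline}
records, for each tree, the head of its top node and the multiset of its open
calls. A derivation $\Theta$ of $\psi_i$ in $(\st,\hp)$ restricts to a fragment on
$D_v$. Its \emph{interface} at $v$ consists of the arguments in the outline of this
fragment and the locations used at the root of $\Theta$. Let $\lambda=3N^2+N$.

\begin{lemma}\label{lem:interface}
With these notations:
\begin{enumerate}
\item The outline has at most $3N$ atoms, and the interface has at most $\lambda$
elements.
\item The interface contains every location outside $D_v$ that $\Theta$ uses in
$D_v$, and every location in $D_v$ that $\Theta$ uses outside $D_v$.
\item $\Theta$ uses at most $N$ locations outside $U$. They occur in no proper atom
and in no points-to atom.
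\end{enumerate}
\end{lemma}
\begin{proof}
The atoms of the outline correspond to the edges of $\Theta$ with exactly one end
in $D_v$. At most $N$ of them start at the root. Any other goes from a cell $\ell'$
to a cell $\ell$, which occurs in $\hp(\ell')$ by connectivity. Then $\Delta$ uses
$\ell$ at both $\ell$ and $\ell'$, so $\ell\in S_v$. As every cell has one parent,
there are at most $2N$ such edges. This proves Item 1. Item 2 follows from
Lemma~\ref{lem:local}.

A location outside $U$ is not a cell, so by Lemma~\ref{lem:local} it can be used
only if the root uses it. It does not occur in $\hp$ and is not the value of a free
variable. By anchoring, it occurs in no proper atom.
\end{proof}

By Item 3, whether $(\st,\hp)$ is a countermodel can be decided from $\st$, $\hp$
and the finite substructure induced on $U$. In particular, the validity of
anchored sequents depends only on the age of $\T$.

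\begin{lemma}\label{lem:mono}
Let $f:U\to\Loc$ be an injective map that creates no atom and preserves the proper
atoms occurring in $\Delta$. If $(\st,\hp)$ is a countermodel, then so is its image
under $f$.
\end{lemma}
\begin{proof}
The tree $f(\Delta)$ is a derivation of $\phi$ in the image. Suppose that the image
has a derivation $\Theta$ of some $\psi_i$. Extend $f$ to a permutation of $\Loc$.
The proper atoms of $\Theta$ have their arguments in $f(U)$, so $f^{-1}(\Theta)$ is
a derivation of $\psi_i$ in $(\st,\hp)$, a contradiction.
\end{proof}

\section{Termination Results}

\subsection{The General Case}

\begin{lemma}\label{lem:height}
Let $\T$ be an $\omega$-categorical theory with modulus $\beta$, tame with bound
$\rho$. Put $k=\beta(2N+1)$ and
\[\sigma=(k+4)^{\lambda}\,(\rho(k)+1)^{\lambda^r}\,(2P\lambda^N+1)^{3N},
\qquad H=P\,\beta(2N)\,2^{k+\sigma}.\]
Every non-valid anchored sequent has a countermodel with a derivation of $\phi$ in
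which each branch contains at most $H$ cells.
\end{lemma}
\begin{proof}
Take a countermodel with the fewest cells, a derivation $\Delta$ of $\phi$ in it,
and a branch of $\Delta$. For each cell $v$ on the branch, choose an automorphism
$g_v$ mapping $\vec s_v$ to a fixed representative $\vec s$ of its orbit. The
\emph{class} of $v$ consists of the predicate called at $v$, the tuple $\vec s$ and
the set $g_v(D_v)\cap\acl(\vec s)$. By Lemma~\ref{lem:modulus}, there are at most
$P\beta(2N)2^k$ classes. Number the cells of one class $1,\dots,h$, from the top.
It suffices to show that $h\leq2^\sigma$.

\smallskip\noindent\textbf{Step 1: recombining the heap.}
Let $K=\acl(\vec s)$. By (F2), we may assume that the sets $g_i(U)\setminus K$ are
pairwise disjoint. Then the $2h$ sets $X_i=g_i(A_i)\setminus K$ and
$Y_i=g_i(B_i)\setminus K$ are pairwise disjoint. Put $X=\bigcup X_i$ and
$Y=\bigcup Y_i$. Apply tameness to $(K\cup X,K\cup Y)$, and replace all these sets
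and the trees $g_i(\Delta)$ by their images under the thinning. The pair now has
rank at most $\rho(k)$.

For any $i$ and $j$, take $g_i(\Delta)$ and replace its subtree at the $i$-th cell
by the subtree of $g_j(\Delta)$ at the $j$-th cell. Call the cells of the inserted
subtree \emph{inner} nodes, and the other nodes \emph{outer}. The two subtrees have
the same head and the same cells in $K$, so no cell occurs twice. Every theory atom
of the new tree lies within $K\cup X$ or within $K\cup Y$, where the thinning is an
embedding. Hence this tree is a derivation of $\phi$ in a model $M_{ij}$.

By Lemma~\ref{lem:mono}, $M_{ii}$ is a countermodel. For $i<j$, $M_{ij}$ has fewer
cells than the original countermodel, so it has a derivation $\Theta_{ij}$ of a
right-hand formula. By Lemma~\ref{lem:interface}(3), we may rename the locations
that $\Theta_{ij}$ uses outside $K\cup X_j\cup Y_i$ so that they lie outside
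$K\cup X\cup Y$.

\smallskip\noindent\textbf{Step 2: signatures.}
Number the interface of $\Theta_{ij}$ at the inserted subtree. The \emph{signature}
of $\Theta_{ij}$ records the following, in terms of these numbers:
\begin{itemize}
\item for each interface location, which element of $K$ it is, or else whether it
lies in $X$, in $Y$ or in neither;
\item the row of each $r$-tuple of interface locations in $X$, and the column of
each $r$-tuple of interface locations in $Y$;
\item the outline of $\Theta_{ij}$ on the inner cells.
\end{itemize}
There are at most $\sigma$ signatures. We claim that if $\Theta_{ij}$ and
$\Theta_{i'j'}$ have the same signature, then $M_{ij'}$ satisfies a right-hand
formula.

Let $\pi$ be the bijection from the first interface to the second given by the
numberings. In the outer nodes of $\Theta_{ij}$, replace each $x\in X_j$ by
$\pi(x)$. In the inner nodes of $\Theta_{i'j'}$, replace each
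$y\notin K\cup X_{j'}$ by $\pi^{-1}(y)$. These replacements are defined, by
Lemma~\ref{lem:interface}(2). Each is injective on the locations used by the nodes
concerned, so equations and disequations are preserved. Points-to atoms and values
of free variables are unchanged.

In a proper atom of an outer node, the arguments in $X$, padded by repetition, are
replaced by a tuple with the same row. The other arguments lie in $K\cup Y$ and are
unchanged. So the atom remains true. The same argument with columns applies to
inner nodes. Finally, the new inner fragment has exactly the outline required by
the new outer nodes. Substituting its trees for the inner trees of $\Theta_{ij}$
gives a derivation in $M_{ij'}$, which proves the claim.

\smallskip\noindent\textbf{Step 3: counting.}
Let $\Sigma_i$ be the set of signatures of the $\Theta_{ij}$ with $j>i$. If $i<j<l$,
then $\Theta_{jl}$ and $\Theta_{ij}$ have different signatures, since otherwise
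$M_{jj}$ would not be a countermodel. Thus, for $i<j$, the signature of
$\Theta_{ij}$ belongs to $\Sigma_i\setminus\Sigma_j$. The sets $\Sigma_i$ are
pairwise distinct, and $h\leq2^\sigma$.
\end{proof}

\begin{theorem}[Dichotomy]\label{th:main}
Let $\T$ be an $\omega$-categorical theory.
\begin{enumerate}
\item If $\T$ is tame and effective, then the validity of anchored sequents is
decidable. If $\T$ is tame and merely has a decidable age, then it is decidable for
every fixed bound on $N$.
\item If $\T$ is not tame, then validity is $\Pi^0_1$-hard, already for
quantifier-free sequents and some fixed bound on $N$.
\end{enumerate}
In particular, modulo an effective $\omega$-categorical theory, the validity of
anchored sequents is decidable iff the theory is tame.
\end{theorem}
\begin{proof}
Item 2 follows from Theorems~\ref{th:structure} and~\ref{th:undec}. For Item 1,
Theorem~\ref{th:structure} shows that the number $H$ of Lemma~\ref{lem:height} is
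computable from $\beta$. If $N$ is fixed, only finitely many values of $\beta$ are
needed. Every node of a derivation has at most $N$ children and uses at most $N$
locations, so $H$ gives a bound on $|U|$. We enumerate the members of the age within
this bound, with all stores, heaps and derivations of $\phi$ over them. By
Lemma~\ref{lem:interface}(3), we can decide whether each candidate is a
countermodel.
\end{proof}

\begin{remark}
Lemma~\ref{lem:height} uses $\beta$ only to bound numbers of orbits and sizes of
closures. By Proposition~\ref{prop:convex}, computable bounds on these two
quantities and a decidable age are enough for a convex theory. This applies to the
countable atomless Boolean algebra and to a countably infinite vector space over a
finite field, with the graphs of the operations as predicates. Both are isomorphic
to their squares, and so are convex, by taking products of solutions.
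\end{remark}

\subsection{Entailments Modulo Horn Theories}

\begin{definition}
A theory is an \emph{amalgamating Horn theory} if its age is the class of finite
models of a finite set of equality-free universal Horn sentences, and has
\emph{strong amalgamation}: any two members that agree on the intersection of their
domains are induced substructures of a common member.
\end{definition}

Examples are the Fra\"iss\'e limits of partial orders, of preorders, of equivalence
relations, and of all structures of a finite relational signature. As only the age
matters, an anchored sequent is valid modulo such a theory iff it is valid modulo
every countably infinite model of the axioms.

In this subsection all structures belong to the age. The \emph{join}
$\A_1\oplus\dots\oplus\A_t$ is the least model of the axioms, on the union of the
domains, that contains all atoms of the $\A_i$. It is associative and commutative
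where it is defined. A \emph{star} consists of a center $\C$ and rays
$\A_1,\dots,\A_t$, with domains $C$ and $A_i$, such that each $\A_i$ agrees with
$\C$ on $A_i\cap C$, and $A_i\cap A_j\subseteq C$ for $i\neq j$.

\begin{lemma}\label{lem:star}
The join $\M$ of a star exists and contains the center and the rays as induced
substructures. If $A_i\cap C\subseteq A_i'\subseteq A_i$ for all $i$, then the
restriction of $\M$ to $C\cup\bigcup A'_i$ is the join of $\C$ and the restrictions
$\A_i|A'_i$.
\end{lemma}
\begin{proof}
Adding the rays one at a time by strong amalgamation gives a model in which all
members of the star are induced. The least model has no more atoms than this one,
which proves the first assertion. For the second, it suffices to shrink one ray
$\A_i$. Let $\M'$ be the join of the shrunken star. Then $\M'$ and $\A_i$ form a
star whose join is $\M$, so $\M'$ is induced in $\M$.
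\end{proof}

\begin{theorem}\label{th:horn}
Modulo any fixed amalgamating Horn theory, the validity of anchored sequents is
\twoexp-complete.
\end{theorem}
\begin{proof}
The lower bound holds without proper predicates \cite{EIP20}. We prove the upper
bound.

\smallskip\noindent\textbf{Step 1: pieces.}
A \emph{piece} represents a subtree of a derivation of $\phi$. It has a set $D$ of
cells, a tuple $\vec s$ with set of components $S$ as in Section~\ref{sec:split},
and a structure $\A$ with domain $A\supseteq D\cup S$. Pieces are assembled
inductively as follows.

Choose a rule instance and values for the variables of $\phi$. Let $C$ be the set of
all these values, and choose a structure $\C$ on $C$ satisfying the theory atoms of
the instance. For each call $w$, choose a piece with head $w$ and with the same
values for the variables of $\phi$. We require that $\C$ and the $\A_w$ form a star
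with $A_w\cap C=S_w$, and that no cell occurs twice. The structure of the new piece
is the join of this star. A \emph{complete} piece is assembled in the same way from
an instance of $\phi$ that is injective on the free variables. In that case there is
no new cell, and $S=C$.

A complete piece embeds into $\T$ as a model of $\phi$. Conversely, given a
countermodel with derivation $\Delta$, we can assemble a complete piece along
$\Delta$, taking as centers the substructures induced by $\T$. The conditions on
domains hold because $A_v\cap B_v=S_v$. The result contains only atoms that are true
in $\T$, so it is a countermodel by Lemma~\ref{lem:mono}. Thus the sequent is valid
iff every complete piece satisfies a right-hand formula.

\smallskip\noindent\textbf{Step 2: views.}
Consider a piece. Let $I\subseteq A\setminus S$, let $Z$ be disjoint from $A$ with
$|I|+|Z|\leq\lambda$, and let $\Z$ be a structure on $S\cup Z$ that agrees with $\A$
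on $S$. Suppose that some fragment on $D$, over $\A\oplus\Z$, has an outline $O$ with
at most $3N$ atoms and with all arguments in $S\cup I\cup Z$. Let $\G$ be the
restriction of $\A\oplus\Z$ to this set. Then $(I,Z,\G,O)$, up to renaming of $I$ and
$Z$, is a \emph{view} of the piece.

We attach a set $V$ to every piece, by induction on its assembly. It consists of all
results of the following choices.
\begin{enumerate}
\item Choose $\Z$, with $Z$ fresh and $|Z|\leq\lambda$. For each call $w$, choose
$(I_w,Z_w,\G_w,O_w)\in V_w$, with the $I_w$ fresh and pairwise disjoint. Let $\G^*$
be the join of $\C$, $\Z$ and the $\G_w|(S_w\cup I_w)$.
\item Rename each $Z_w$ injectively so that $\G_w$ is an induced substructure of
$\G^*$. Choose a rule instance over $\G^*$ that has the points-to atom of the new
cell and whose theory atoms are true.
\item Start from the $O_w$ and the outline of this instance. Repeatedly attach a
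tree to an open call of another tree that equals its head. Only outlines are needed
for this. Stop at an outline $O$ with at most $3N$ atoms.
\item Choose a set $I$ of elements of $\G^*$ outside $S\cup Z$, such that
$|I|+|Z|\leq\lambda$ and $S\cup I\cup Z$ contains the arguments of $O$. Return
$(I,Z,\G^*|(S\cup I\cup Z),O)$.
\end{enumerate}
For a complete piece, we use in the second item an instance of some $\psi_i$ with the
given values of the free variables. The piece is \emph{accepted} if the third item
can produce a single tree with no open call.

\smallskip\noindent\textbf{Step 3: soundness.}
We show by induction that the elements of $V$ are views. Identify each $I_w$ with a
subset of $A_w$ witnessing the chosen view, and let $\M=\A\oplus\Z$. By
Lemma~\ref{lem:star}, $\G^*$ is induced in $\M$. Moreover, $\M$ is the join of $\A_w$
and a structure that meets it in $S_w$. The same lemma therefore gives
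\[\M|(A_w\cup Z_w)=\A_w\oplus\G_w|(S_w\cup Z_w).\]
So the fragments witnessing the chosen views are fragments over $\M$. Attaching their
trees as in the third item produces a fragment witnessing the result. In the same
way, an accepted piece satisfies a right-hand formula.

\smallskip\noindent\textbf{Step 4: completeness.}
Let $\Theta$ be a derivation of some $\psi_i$ in a complete piece. By
Lemma~\ref{lem:interface}(3), we may regard it as a derivation over
$\M=\A\oplus\Z_0$, where $\Z_0$ extends $\A|S$ by the at most $N$ further locations
that $\Theta$ uses. For a cell $v$, let $I_v$ and $Z_v$ be the parts of the interface
at $v$ lying in $A_v\setminus S_v$ and outside $A_v$. Let $O_v$ be the outline of
$\Theta$ on $D_v$. We show by induction that
\[(I_v,Z_v,\M|(S_v\cup I_v\cup Z_v),O_v)\in V_v.\]

The structure $\M$ is generated by atoms that lie within $A_v$ or avoid
$A_v\setminus S_v$. Choose $\Z=\M|(S_v\cup Z_v)$. By Lemma~\ref{lem:star},
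$\M|(A_v\cup Z_v)=\A_v\oplus\Z$. With the views given by the induction hypothesis,
$\G^*$ is then the restriction of $\M$ to $C_v\cup Z_v\cup\bigcup_wI_w$.

It remains to check that this set contains every location $\ell$ that $\Theta$ uses
at $v$, or that belongs to $I_v$ or to some $Z_w$. Such a location is used in $D_v$
or at the root. So if $\ell\notin A_v$, then $\ell\in Z_v$ by
Lemma~\ref{lem:interface}(2). If $\ell\in A_{w'}\setminus S_{w'}$ for a child $w'$,
then in all three cases $\ell$ is used outside $D_{w'}$, so $\ell\in I_{w'}$.
Otherwise $\ell\in C_v$. The choices can thus follow $\Theta$, and the size bounds
hold by Lemma~\ref{lem:interface}(1). The same argument at the root, with $\Z=\Z_0$,
shows that the piece is accepted.

\smallskip\noindent\textbf{Step 5: the algorithm.}
The \emph{profile} of a piece consists of its head predicate and of
$(\vec s,\A|S,D\cap S,V)$, up to renaming. Pieces can always be renamed apart outside
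their sets $S$. So the instance, the center and the profiles of the subpieces
determine whether an assembly is possible. They also determine the resulting profile
or, for a complete piece, whether it is accepted.

Since the theory is fixed, a view has a description of polynomial size. Hence there
are doubly exponentially many profiles. An assembly combines at most $N$ profiles
with one of exponentially many instances and centers, and its result is computed in
exponential time. We compute the set of all profiles by saturation, in doubly
exponential time. The sequent is valid iff every complete assembly of these profiles
is accepted.
\end{proof}

\section{Discussion}

Theorem~\ref{th:main} extends the decidability obtained in \cite{EP22a} from
equality to every tame effective $\omega$-categorical theory. For anchored sequents,
it also shows that no other effective $\omega$-categorical theory admits a
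terminating complete procedure, unless the rules are restricted further.
Lemma~\ref{lem:height} relates this to the other terminating case of \cite{EP22a}:
indexing the predicates of the left-hand side by a depth of at most $H$ gives an
equivalent sequent whose left-hand side is not recursive.

Three questions remain open. First, if the right-hand side may constrain an
unallocated existential variable by proper atoms, then Lemma~\ref{lem:mono} can fail,
and our decidability proofs do not apply. Second, we obtain a doubly exponential
algorithm only for amalgamating Horn theories, and we have not determined the
complexity for other tame theories. Third, Theorem~\ref{th:undec} holds for arbitrary
theories, but the construction of matchers relies on $\omega$-categoricity. The
classification covers $(\mathbb Z,\leq)$, which has the age of $(\mathbb Q,\leq)$, but
it does not cover theories such as integer arithmetic.

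\end{document}
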